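# The Limits of Single-Point Predictions for Online Learning with Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization with time-varying constraints when, before each decision, the learner obtains the next cost gradient and constraint value at one point of its choice. The linearized Lazy Lagrangians algorithm has $\mathcal O(1)$ regret and $\mathcal O(\sqrt T)$ constraint violation if its predictions are exact at the very action it computes from them. We determine what is achievable without this fixed-point requirement. In dimension $N$, every algorithm has regret $\Omega(\sqrt{\min\{N,T\}})$, and for $T\ge N\log N$ a regret guarantee $R$ forces violation $\Omega\big(\sqrt N\log(2+N/R)\big)$. A new randomized algorithm attains this trade-off for every $R\ge720\sqrt N$, without smoothness, Slater's condition or knowledge of $T$. One single-point prediction per round therefore removes the horizon from both bounds. Regret $\mathcal O(\sqrt N)$ and violation $\mathcal O(\sqrt N)$ are each attainable, but not together.

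## I. Introduction

In online convex optimization (OCO) [2] with budget constraints, a learner picks $x_t\in\mathcal X\subset\mathbb R^N$ and then observes a convex cost $f_t$ and a vector $g_t$ of $d$ convex constraints. It is judged by its *regret* and its *constraint violation*:

$$
\mathcal R_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad 
\mathcal V_T=\Big\|\Big[\sum_{t=1}^T g_t(x_t)\Big]_+\Big\|.
$$

Benchmarks that are feasible only on average cannot be matched [3], so $x^\star$ is the best point of

$$
\mathcal X_T=\{x\in\mathcal X\mid g_t(x)\preceq0,\ \forall t\le T\}.
$$

Anderson, Iosifidis and Leith [1] brought predictions into this problem with their LLP algorithm (*Lazy Lagrangians with Predictions*). They consider two kinds. The first describes the whole next constraint function. The second, used by linearized LLP, is a *single-point* prediction, consisting of gradients and a constraint value at a guess $\tilde x_t$ of the next action. Both give $\mathcal R_T=\mathcal O(1)$ and $\mathcal V_T=\mathcal O(\sqrt T)$ when perfect [1, Cor. 1 and Lemma 3].

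A single-point prediction counts as perfect in [1] when it agrees with $\nabla f_t(x_t)$, $\nabla g_t(x_t)$ and $g_t(x_t)$. But $x_t$ is computed from the prediction. The predictor must therefore foresee the learner's reaction to its own output, a burden that a footnote of [1] points out. A predictor that is merely right about the point it was asked about need not pass this test. For non-smooth functions, its gradient error at $x_t$ can be constant however close $x_t$ is to $\tilde x_t$. This leads to our question: *which regret and violation can be guaranteed when each prediction is exact, but only at a point fixed before the prediction is made?*

### A. Related Work

Without predictions, $\mathcal O(\sqrt T)$ regret is compatible with $\mathcal O(\sqrt T\log T)$ violation [4], and better rates hold in low dimension, e.g., [5]. Optimistic learning [6] was combined with the method of [4] in [7] and extended to problems with memory in [8]. The bounds of [7] depend on errors measured at the played action and require predicted gradient maps that are Lipschitz. They do not answer our question for non-smooth functions.

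Closest to our model are *queried hints*, where an oracle says which of two chosen points has the smaller next cost. Bhaskara et al. [9] obtain horizon-independent regret for linear costs, and for convex costs under curvature assumptions. Di Gregorio et al. [10] obtain $\mathcal O(N\log T)$ for bounded convex costs. Neither work has budget constraints. We take two ideas from [9]: preferring the better of two samples, and doing so only with a small probability.

Horizon-free bounds of order $\sqrt N$ were recently proved for OCO with a zero-loss comparator [11], for online inverse optimization [12], and for chasing nested convex bodies [13], improving on [14]. Our problem without costs has a zero-loss comparator, and we do not claim that case as new. Like [12] and [13], our algorithm works at several scales. It also draws on chaining of exponential weights [15] and on multiscale Gibbs distributions [16].

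Our lower bound builds on the maximum-of-coordinates function of Nemirovski and Yudin [17]. Phases of geometrically growing importance appear in lower bounds for knapsack constraints [18] and for nested feasible sets [19]. A logarithm of a different origin, caused by noisy constraint values, is shown to be necessary in [20].

### B. Contributions

Theorem 1 gives lower bounds for all randomized algorithms that use $k$ exact single-point predictions per round. For $k=1$ and $N\ge T$, both metrics can be forced to $\Omega(\sqrt T)$. The dimension-free constant regret of linearized LLP thus depends essentially on the fixed point. For long horizons, the theorem also shows that lowering the regret raises the violation.

Theorem 2 matches this trade-off for $k=1$, up to absolute constants, with an algorithm that we call LSP (*Lazy Sampling with Predictions*). To our knowledge, no earlier method bounds both metrics independently of $T$ for non-smooth functions from a prediction at one queried point. Corollaries 1–3 state the optimal rates, cover inexact cost gradients, and determine the minimax regret of unconstrained OCO with $k$ predictions.

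| Work | Information before acting | Regret | Violation |
|---|---|---|---|
| [4] | none | $\mathcal O(\sqrt T)$ | $\mathcal O(\sqrt T\log T)$ |
| [1] | exact at $x_t$ itself | $\mathcal O(1)$ | $\mathcal O(\sqrt T)$ |
| [10] | comparison of two points | $\mathcal O(N\log T)$ | no constraints |
| Theorem 1 | exact at one chosen point | $R=\Omega(\sqrt N)$ | $\Omega\big(\sqrt N\log(2+N/R)\big)$ |
| Theorem 2 | exact at one chosen point | any $R\ge720\sqrt N$ | $\mathcal O\big(\sqrt N\log(2+N/R)\big)$ |

*Table I. The row for Theorem 1 assumes $T\ge N\log N$.*

### C. Assumptions and Notation

Norms are Euclidean, $\log$ is the natural logarithm, and $a_{1:t}=\sum_{i\le t}a_i$. Constants hidden by $\mathcal O,\Omega,\Theta$ in our results are absolute. We set $v_t(x)=\|[g_t(x)]_+\|$, so that $\mathcal V_T\le\sum_t v_t(x_t)$.

**A1.** $\mathcal X$ is a convex compact subset of the unit ball.

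**A2.** The functions $f_t:\mathbb R^N\to\mathbb R$ and $g_t:\mathbb R^N\to\mathbb R^d$ are 1-Lipschitz and componentwise convex, and $\mathcal X_T\ne\emptyset$. Hence $v_t$ is convex and 1-Lipschitz, with $0\le v_t\le2$ on $\mathcal X$.

**A3.** The sequence $\{f_t,g_t\}$ is fixed in advance. The pair $f_t,g_t$ is revealed after $x_t$ is played.

**A4.** Before choosing $x_t$, the learner may query $k$ points of $\mathcal X$, one after another. For each, it receives the values and a subgradient of $f_t$ and of every component of $g_t$. The choice of subgradient at a kink is part of the instance.

An *$(R,V)$-algorithm* for horizon $T$ is one with $\mathbb E\mathcal R_T\le R$ and $\mathbb E\mathcal V_T\le V$ on every instance.

### D. Paper Organization

Section II proves the lower bound. Section III presents LSP and its guarantees, and Section IV combines the two into optimal rates. Section V concludes. The lemmas are proved in the Appendix.

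## II. The Lower Bound

> **Theorem 1.** Let $\mathcal X$ be the unit ball, $d=1$ and $N\ge8k$. Under (A1)–(A4), every $(R,V)$-algorithm for horizon $T$, even one that knows $T$, satisfies:
>
> **(a)** $\displaystyle \min\{R,V\}\ge\frac{\sqrt{\min\{N,kT\}}}{32k}$;
>
> **(b)** if $T\ge N\log N$, then $\displaystyle V\ge\frac{\sqrt N}{128k}\max\Big\{1,\ \log_{17}\frac{N}{512\,kR}\Big\}$.

**Discussion.** A learner that sees a constraint value in advance can abandon a risky action for a safer one. The instance for (b) makes each such retreat cost a constant fraction of the current cost scale. It has $\Theta(\log(N/(kR)))$ phases that reuse the same coordinates. The cost scale grows from phase to phase, so savings made earlier cannot pay for retreats made later. This is a quantitative form of the tension between regret and violation discussed after Theorem 1 of [1].

The construction hides random signs from the queries. For $\sigma\in\{\pm1\}^{4k}$ and $w\in\mathbb R^{4k}$, let $h_\sigma(w)=\max_i\sigma_iw_i$.

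**Lemma 1.** *There is a rule for choosing subgradients of $h_\sigma$ with the following property. Let $\sigma$ be uniform. Let a randomized procedure make $k$ adaptive queries for the value and subgradient of $h_\sigma$, and then output bounded variables $w\in\mathbb R^{4k}$ and $b\in\mathbb R$. Then there is an event $\mathcal H$ with $\mathbb P(\mathcal H)\ge1/2$ and*

$$
\mathbb E\,[h_\sigma(w)+b]_+\ge\mathbb E\,[\mathbf 1_{\mathcal H}\,b].
$$

Throughout this section,

$$
n=\min\{T,\lfloor N/(8k)\rfloor\},\qquad a=\frac1{4\sqrt{kn}}.
$$

We write $x=(u,w)$, where $w=(w^1,\dots,w^n)$ consists of $n$ blocks of $4k$ coordinates. At least $N/2$ coordinates remain for $u$. A vector $w$ with all entries $\pm a$ has norm $1/2$.

Queries to functions of the form $[\,\cdot\,]_+$ are answered by the chain rule, using the rule of Lemma 1. The subgradient is zero where the bracket is non-positive.

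### A. Regret Bound

Draw independent uniform $\sigma^1,\dots,\sigma^n$. For $t\le n$, let

$$
f_t(x)=[h_{\sigma^t}(w^t)+a]_+,\qquad g_t=0,
$$

and let all later functions vanish. The point with $u=0$ and $w^t=-a\sigma^t$ for all $t$ has zero cost. The signs $\sigma^t$ are independent of the past, so Lemma 1 gives $\mathbb Ef_t(x_t)\ge a/2$. Since $\lfloor N/(8k)\rfloor\ge N/(16k)$,

$$
R\ge\frac{na}2=\frac18\sqrt{\frac nk}\ge\frac{\sqrt{\min\{N,kT\}}}{32k}.
$$

Exchanging the roles of $f_t$ and $g_t$ gives the same bound for $V$. This proves (a).

### B. Constraint Violation Bound

Let $T\ge N\log N$, so that $n=\lfloor N/(8k)\rfloor\ge N/(16k)$. If $n<32R$, then (b) follows from (a). Otherwise, let $M\ge1$ be the largest integer with $17^{M-1}\le n/(32R)$. Then

$$
M\ge\max\Big\{1,\log_{17}\frac N{512kR}\Big\}. \tag{1}
$$

By (a), $17^{M-1}\le\sqrt N/8$, and so $M\le\log N\le N/2$. Thus $u$ has at least $M$ coordinates, and $M$ phases of $n$ rounds fit in the horizon.

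Put $\beta_j=17^{j-M}$ and draw independent uniform sign vectors $\sigma^{j,l}$. In round $l$ of phase $j$, use

$$
f_t(x)=\beta_j\big[\tfrac12-u_j\big]_+,\qquad
g_t(x)=\tfrac12\big[h_{\sigma^{j,l}}(w^l)+a(4u_j-1)\big]_+ .
$$

Both functions are convex, and both are 1-Lipschitz because $a\le1/4$. Let $\mathcal I_j$ be the instance made of phases $1,\dots,j$, followed by zero functions.

Consider the point with $u=e_j/2$ and $w^l=-a\sigma^{j,l}$ for all $l$. It lies in the unit ball, and it is feasible for $\mathcal I_j$:

- In phase $j$, the bracket in $g_t$ equals $-a+a=0$.
- In a phase $i<j$, we have $u_i=0$, so the bracket is at most $a-a=0$.

Its total cost is $\frac n2\sum_{i<j}\beta_i\le n\beta_j/32$.

Let $u_{t,j}$ be the $j$-th coordinate of the learner's $u$ in round $t$. Costs are non-negative, so the regret guarantee on $\mathcal I_j$, averaged over the signs, gives

$$
\sum_{t\in\text{phase }j}\mathbb E\big[\tfrac12-u_{t,j}\big]_+\le\frac R{\beta_j}+\frac n{32}\le\frac n{16}. \tag{2}
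$$

The learner cannot distinguish $\mathcal I_j$ from $\mathcal I_M$ during the first $j$ phases. Hence (2) holds on $\mathcal I_M$ for every $j$.

Now apply Lemma 1 with $b=a(4u_{t,j}-1)$. Since $b\ge a\big(1-4[\frac12-u_{t,j}]_+\big)$, we obtain

$$
\sum_{t\in\text{phase }j}\mathbb Eg_t(x_t)\ge\frac a2\Big(\frac n2-4\cdot\frac n{16}\Big)=\frac1{32}\sqrt{\frac nk}\ge\frac{\sqrt N}{128k}.
$$

Summing over the $M$ phases and using (1) proves (b). ∎

## III. The LSP Algorithm

LSP makes one query per round. Like LLP, it is lazy, in that its decisions depend on the sum of past Lagrangians. It uses this sum to define a distribution, and it spends its query either on the cost gradient at the mean or on the constraint value at a sample.

**The sampler.** For $j\ge0$, define

$$
\theta_j=2^{-j},\qquad s_j=\frac{4^{-j}}{\sqrt N},\qquad\rho_j=\frac{8^{-j}}{7N}.
$$

Note that $s_j^2/\theta_j=\rho_{j-1}-\rho_j$ for $j\ge1$. Let $Z$ be a standard Gaussian vector. Given a Lipschitz function $F$ on $\mathcal X$ and a depth $J\ge1$, define on $\mathbb R^N$

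$$
H_J(\zeta)=\min_{y\in\mathcal X}\Big\{F(y)+\frac{\|\zeta-y\|^2}{2\rho_J}\Big\}, \tag{3}
$$

$$
H_{j-1}(\zeta)=-\theta_j\log\mathbb E\exp\big(-H_j(\zeta+s_jZ)/\theta_j\big),\qquad j=J,\dots,1. \tag{4}
$$

For convex $F$, start at $\zeta_0=0$. For $j=1,\dots,J$, draw $\zeta_j$ from the density proportional to

$$
z\mapsto\exp\Big(-\frac{H_j(z)}{\theta_j}-\frac{\|z-\zeta_{j-1}\|^2}{2s_j^2}\Big). \tag{5}
$$

Let $y\in\mathcal X$ be the minimizer in (3) at $\zeta_J$, and call its law $\nu_J(F)$.

A *sampler with parameter $\Lambda$* is fed convex Lipschitz functions $\phi_1,\phi_2,\dots$. In its $t$-th round it outputs $\nu_t=\nu_{J_t}(\phi_{1:t-1})$, where $J_t$ is the least $J\ge1$ with $8^J\ge\Lambda^2t^2$.

**The fallback action.** One sampler, with parameter $\sqrt N/16$, is fed $\sqrt N\,v_t/16$ and is never restarted. We denote the mean of its output by $z_t$.

**Epochs.** A second sampler is restarted in each epoch. An epoch with *budget* $B\ge144\sqrt N$ uses

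$$
\gamma=\frac{144\sqrt N}B,\qquad\alpha=\frac{18N}B,\qquad\tau=\frac{(64\alpha)^2}{\sqrt N},\qquad\Lambda=\frac{\sqrt N}{16}+\frac\alpha\tau .
$$

Its sampler has parameter $\Lambda$ and is fed the Lagrangians

$$
\phi_t=\frac NBf_t+\frac\Lambda3v_t .
$$

From now on, $\nu_t$ is the output of this sampler and $p_t$ is its mean. We put $\omega_t=\min\{1,v_t/\tau\}$. A bar denotes expectation under $\nu_t$, as in $\bar f_t,\bar v_t,\bar\omega_t$.

> **Algorithm 1: Lazy Sampling with Predictions (LSP)**
>
> **Input:** $R\ge720\sqrt N$. Start an epoch with $B=R/5$ and $U=0$.
>
> **For** $t=1,2,\dots$
>
> 1. With probability $\gamma$, query $p_t$ and receive the cost gradient $\tilde c_t$. For independent $y,y'\sim\nu_t$, let $\hat y$ be the one with the smaller inner product with $\tilde c_t$, taking $y$ in a tie. Play $x_t=\frac23p_t+\frac13\mathbb E\hat y$.
> 2. Otherwise, draw $y\sim\nu_t$ and query it. Play $x_t=y$ if $v_t(y)\le\tau$, and $x_t=z_t$ if not.
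> 3. Observe $f_t$ and $g_t$, feed both samplers, and add $\frac B{96\sqrt N}\bar v_t+\bar\omega_t$ to $U$.
> 4. If $U\ge10B$, start a new epoch with budget $2B$ and $U=0$.

The distributions and the epochs depend only on the revealed functions. By (A3), they are deterministic.

**Performance.** We allow the predicted cost gradient to be inexact. Let $\varepsilon_t$ bound its distance from the subdifferential of $f_t$ at the queried point.

> **Theorem 2.** Under (A1)–(A4) with $k=1$, exact constraint values and cost gradient errors $\varepsilon_t$, LSP ensures for every $T$:
>
> **(a)** $\displaystyle \mathbb E\mathcal R_T\le R+\frac{120}R\,\varepsilon_{1:T}$;
>
> **(b)** $\displaystyle \mathbb E\mathcal V_T\le\sum_{t=1}^T\mathbb Ev_t(x_t)=\mathcal O\Big(\sqrt N\log\Big(2+\frac NR\Big)\Big)$.

**Discussion.** The violation bound allows no cancellation between rounds. It does not depend on $T$, $d$ or the errors $\varepsilon_t$. LSP never uses constraint gradients, and Step 2 needs only one bit of the prediction.

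Each completed epoch has negative regret, which pays for doubling the budget. An epoch with $B\le N$ adds $\mathcal O(\sqrt N)$ violation, like a phase of the lower bound. Once $B$ exceeds $N$, the learner can afford to reject ever smaller violations, and the contributions of the epochs decay geometrically.

The proof rests on two lemmas. The first bounds the sampler's regret by a constant plus a small multiple of the absolute size of its losses.

**Lemma 2.** *Let a sampler with parameter $\Lambda$ be fed $\{\phi_t\}$ and output $\{\nu_t\}$. Suppose that on $\mathcal X$*

$$
\phi_t\ge b_t+\frac1r\sum_{i=1}^r\psi_{t,i},
$$

*where $b_t\in\mathbb R$ and $\psi_{t,i}$ is $L_i$-Lipschitz, not necessarily convex, with $L_i\le\Lambda$ and $|\psi_{t,i}|\le A_i\le\infty$. Let the numbers $\kappa_i$ satisfy*

$$
\min\Big\{\frac{8L_i}{\sqrt N},\ 32\Big(\frac{A_iL_i}{\sqrt N}\Big)^{1/2}\Big\}\le\kappa_i\le1 .
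$$

*Then, for every $T$ and every $x\in\mathcal X$,*

$$
\sum_{t=1}^T\Big(b_t+\frac1r\sum_{i=1}^r\mathbb E_{\nu_t}\big[\psi_{t,i}-\kappa_i|\psi_{t,i}|\big]\Big)\le\phi_{1:T}(x)+5N .
$$

*Moreover, $\mathrm{Var}_{\nu_t}(e^\top y)\le\|e\|^2/(15N)$ for every $e\in\mathbb R^N$.*

The second shows that one gradient at the mean recovers such a multiple. Where $f$ is close to its tangent, following the gradient gains. Where it is not, the mean is already better than a sample, by Jensen's inequality.

**Lemma 3.** *Let $\nu$ be a distribution on $\mathcal X$ with mean $p$. Let $f$ be convex, $c\in\partial f(p)$ and $\tilde c\in\mathbb R^N$. Form $x=\frac23p+\frac13\mathbb E\hat y$ from $\tilde c$ as in Step 1. Then*

$$
f(x)\le\mathbb Ef(y)-\tfrac16\,\mathbb E|f(y)-\mathbb Ef(y)|+\tfrac13\,\mathbb E|(c-\tilde c)^\top(y-y')|,
$$

*and $v(x)\le\frac43\mathbb Ev(y)$ for every non-negative convex $v$.*

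### A. Regret Bound

Fix an epoch with budget $B$, and let $I$ be its rounds up to time $T$. Put $m_t=\mathbb E_{\nu_t}|f_t-\bar f_t|$. We apply Lemma 2 with $r=3$, $b_t=N\bar f_t/B$ and

$$
\psi_{t,1}=\frac{3N}B(f_t-\bar f_t),\qquad\psi_{t,2}=\frac{\sqrt N}{16}v_t,\qquad\psi_{t,3}=\alpha\omega_t .
$$

The hypothesis on $\phi_t$ holds because $\omega_t\le v_t/\tau$. The three Lipschitz constants are $3N/B$, $\sqrt N/16$ and $\alpha/\tau$, all at most $\Lambda$, and $|\psi_{t,3}|\le\alpha$. We may therefore take $\kappa_1=\gamma/6$ and $\kappa_2=\kappa_3=1/2$.

Choose $x=x^\star$, where every $v_t$ vanishes, and multiply by $B/N$:

$$
\sum_{t\in I}\Big(\bar f_t-\frac\gamma6m_t+\frac B{96\sqrt N}\bar v_t+3\bar\omega_t\Big)\le\sum_{t\in I}f_t(x^\star)+5B. \tag{6}
$$

Next we bound the cost of each step. By the variance bound of Lemma 2,

$$
\mathbb E|e^\top(y-y')|\le\frac{\|e\|}{2\sqrt N}\quad\text{for all }e .
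$$

Lemma 3 then shows that Step 1 costs at most $\bar f_t-m_t/6+\varepsilon_t/(6\sqrt N)$. Step 2 rejects its sample with probability at most $\bar\omega_t$, and a rejection raises the cost by at most 2. Hence

$$
\mathbb Ef_t(x_t)\le\bar f_t-\frac\gamma6m_t+2\bar\omega_t+\frac{24\varepsilon_t}B. \tag{7}
$$

Combining (6) and (7), with $U$ the value of the counter at the end of $I$, gives

$$
\sum_{t\in I}\big(\mathbb Ef_t(x_t)-f_t(x^\star)\big)\le5B-U+\frac{24}B\sum_{t\in I}\varepsilon_t .
$$

Let $B_i=2^{i-1}R/5$ be the budgets, and let round $T$ belong to epoch $K$. Every earlier epoch ended with $U\ge10B_i$. Therefore

$$
\mathbb E\mathcal R_T\le5B_K-5\sum_{i<K}B_i+\frac{24}{B_1}\varepsilon_{1:T}=R+\frac{120}R\varepsilon_{1:T},
$$

which proves Theorem 2(a).

### B. Constraint Violation Bound

For the fallback sampler, use Lemma 2 with $r=1$, $b_t=0$, $\psi_{t,1}=\sqrt Nv_t/16$, $\kappa_1=1/2$ and $x=x^\star$. With Jensen's inequality, it gives

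$$
\sum_{t=1}^Tv_t(z_t)\le160\sqrt N. \tag{8}
$$

Step 1 has violation at most $\frac43\bar v_t$, by Lemma 3. In Step 2, an accepted sample satisfies $v_t(y)=\tau\omega_t(y)$. So

$$
\mathbb Ev_t(x_t)\le\tfrac43\gamma\bar v_t+\min\{\bar v_t,\tau\bar\omega_t\}+v_t(z_t). \tag{9}
$$

Before the last round of $I$ we have $U<10B$. Since $\bar v_t\le2$ and $\bar\omega_t\le1$, it follows that

$$
\sum_{t\in I}\bar v_t\le962\sqrt N,\qquad\sum_{t\in I}\bar\omega_t\le11B .
$$

Recall that $\gamma=144\sqrt N/B$ and $\tau=1152^2N^{3/2}/B^2$. Over epoch $i$, the first two terms of (9) therefore sum to

$$
\mathcal O\Big(\frac N{B_i}+\sqrt N\min\Big\{1,\frac N{B_i}\Big\}\Big).
$$

The budgets double and $B_1=R/5\ge144\sqrt N$, so

$$
\sum_i\frac N{B_i}=\mathcal O(\sqrt N),\qquad\sum_i\min\Big\{1,\frac N{B_i}\Big\}=\mathcal O\Big(\log\Big(2+\frac NR\Big)\Big).
$$

Adding (8) proves Theorem 2(b). ∎

## IV. Optimal Rates

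### A. Exact Predictions

Theorems 1 and 2 give the following characterization directly.

**Corollary 1.** *Let $\mathcal X$ be the unit ball, $k=1$, $N\ge8$ and $T\ge N\log N$. No $(R,V)$-algorithm exists for $R<\sqrt N/32$. For $R\ge720\sqrt N$, the least attainable $V$ is*

$$
\Theta\big(\sqrt N\log(2+N/R)\big).
$$

At the optimal regret order $\sqrt N$, the optimal violation is $\Theta(\sqrt N\log N)$. The same order is needed for $R=N^{1-\delta}$, for any fixed $\delta\in(0,1/2)$. Violation $\mathcal O(\sqrt N)$ is attainable exactly when $R=\Omega(N)$.

### B. Inexact or No Cost Predictions

**Corollary 2.** *If $\varepsilon_{1:T}\le E$, then LSP with $R=720\sqrt{N+E}$ ensures*

$$
\mathbb E\mathcal R_T\le721\sqrt{N+E},\qquad\mathbb E\mathcal V_T=\mathcal O\Big(\sqrt N\log\Big(2+\frac N{\sqrt{N+E}}\Big)\Big).
$$

This follows by substitution in Theorem 2. The regret grows with the square root of the summed errors, as in [1], but the errors are now measured at the queried point.

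Without cost predictions we can take $\tilde c_t=0$ and $E=T$. For $T\ge N^2$, one feasibility bit per round then gives $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt N)$ violation.

### C. More Predictions

**Corollary 3.** *For OCO on the unit ball without budget constraints, and $1\le k\le N/8$, the minimax regret is*

$$
\Theta\big(\sqrt{\min\{N,kT\}}/k\big).
$$

*It is attained by a deterministic algorithm.*

*Proof.* The lower bound is proved in Section II-A.

If $kT\le N$, run $k$ steps of online gradient descent [2] on $f_t$ within round $t$, and play the average of the queried points. The $kT$ steps have regret $\mathcal O(\sqrt{kT})$, and averaging divides it by $k$.

If $kT>N$, take LSP with $R=720\sqrt N$ and $g_t=0$. Then $\gamma=1$ and the first epoch never ends, so LSP is deterministic. This settles $k=1$.

For $k\ge2$, simulate $\lfloor k/2\rfloor$ rounds of LSP within round $t$. In each, query $f_t$ at the mean and at the resulting action, and report the maximum of the two tangent planes as the cost. This cost is convex, 1-Lipschitz and at most $f_t$. It equals $f_t$ at both queried points, and the gradient given to LSP is one of its subgradients at the mean. By Theorem 2(a) and convexity, playing the average simulated action gives regret at most $720\sqrt N/\lfloor k/2\rfloor$. ∎

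Inequality (6) also applies to the comparison queries of [9], [10]. The better of two samples from $\nu_t$ has expected cost at most $\bar f_t-m_t/2$. For Lipschitz costs on the unit ball, one comparison per round therefore gives regret $\mathcal O(\sqrt N)$, in place of $\mathcal O(N\log T)$.

## V. Conclusions

A single-point prediction that need not anticipate the learner's action is enough to make regret and violation independent of the horizon. The price is a regret of order $\sqrt N$, and a violation of order $\sqrt N\log(2+N/R)$ at regret $R$. For $T\ge N\log N$, neither can be improved.

Our upper bound holds in expectation, needs exact constraint values, and has large constants. LSP is defined through integrals, and we make no claim about its computational cost. We have not determined the violation trade-off for deterministic algorithms, for growing $k$, or for $T<N\log N$.

## VI. Appendix

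### A. Proof of Lemma 1

To answer a query $w$, scan the coordinates in order of decreasing $|w_i|$, breaking ties by index. Stop at the first $i$ with $\sigma_iw_i\ge0$, or at the end of the list. No unscanned coordinate has a larger value of $\sigma_iw_i$ than the one at which the scan stopped. Return $h_\sigma(w)$ and the subgradient $\sigma_ie_i$, where $i$ is the first scanned maximizer.

Call a sign *exposed* once it has been scanned. The answers depend only on exposed signs, and the other signs remain independent and uniform.

Whenever a new sign is exposed, the scan stops with conditional probability at least $1/2$. So each query exposes at most two new signs in expectation, and the $k$ queries expose at most $2k$. Let $\mathcal H$ be the event that some sign is still unexposed at the end. Markov's inequality gives $\mathbb P(\mathcal H)\ge1/2$.

Condition on the procedure's randomness and on the exposed signs. This fixes $w$, $b$ and $\mathbf 1_{\mathcal H}$. On $\mathcal H$, an unexposed index $i$ gives $h_\sigma(w)\ge\sigma_iw_i$, whose conditional mean is zero. Therefore

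$$
\mathbb E[h_\sigma(w)+b]_+\ge\mathbb E\big[\mathbf 1_{\mathcal H}(h_\sigma(w)+b)\big]\ge\mathbb E[\mathbf 1_{\mathcal H}b].\qquad∎
$$

### B. Proof of Lemma 2

We use two classical results.

- *Prékopa* [21]: the convolution of two log-concave functions is log-concave.
- *Brascamp–Lieb* [22]: if a probability density is proportional to $\exp\big(-W(z)-\|z-\zeta\|^2/(2s^2)\big)$ with $W$ convex, then every Lipschitz $h$ satisfies

$$
\mathrm{Var}(h)\le s^2\,\mathbb E\|\nabla h\|^2. \tag{10}
$$

For convex $F$, the function $H_J$ is convex, and by Prékopa's theorem so is every $H_j$. The density (5) therefore satisfies (10) with $s=s_j$.

Define the potential $\Phi_J(F)=H_0(0)$.

**Lemma 4.**

1. *$\Phi_J$ is monotone and concave in $F$. Also $\Phi_J(F+b)=\Phi_J(F)+b$ for constants $b$, and $\Phi_J(0)\ge0$.*
2. *$\Phi_J(F)\le F(x)+4.6N$ for all $x\in\mathcal X$.*
3. *If $F$ is convex, then $\Phi_{J+1}(F)\ge\Phi_J(F)$.*
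4. *If $F$ is convex and $\psi$ is $L$-Lipschitz on $\mathcal X$, then $\zeta\mapsto\mathbb E[\psi(y)\mid\zeta_j=\zeta]$ is $L$-Lipschitz for every $j$. Moreover, $\mathrm{Var}\,\psi(y)\le L^2/(15N)$.*

*Proof.* (1) Operations (3) and (4) are monotone and concave, commute with constants, and preserve non-negativity. Concavity of (4) is Hölder's inequality.

(2) We have $H_J(\zeta)\le F(x)+\|\zeta-x\|^2/(2\rho_J)$. By a Gaussian integral and the identity $s_j^2/\theta_j=\rho_{j-1}-\rho_j$, operation (4) maps $\|\zeta-x\|^2/(2\rho_j)$ to

$$
\frac{\|\zeta-x\|^2}{2\rho_{j-1}}+\frac{N\theta_j}2\log8 .
$$

Since $\sum_{j\ge1}\theta_j=1$, we get $\Phi_J(F)\le F(x)+\frac{7N}2+\frac N2\log8\le F(x)+4.6N$.

(3) Let $G_J$ and $G_{J+1}$ be the functions (3) at depths $J$ and $J+1$, and put $\eta=\rho_J-\rho_{J+1}$. The function

$$
z\mapsto G_{J+1}(z)+\frac{\|z-\zeta\|^2}{2\eta}
$$

is $1/\eta$-strongly convex with minimum value $G_J(\zeta)$. It is thus at least $G_J(\zeta)+\|z-z^*\|^2/(2\eta)$, where $z^*$ is its minimizer. Since $\eta\theta_{J+1}=s_{J+1}^2$, integration gives

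$$
\mathbb E\exp\big(-G_{J+1}(\zeta+s_{J+1}Z)/\theta_{J+1}\big)\le\exp\big(-G_J(\zeta)/\theta_{J+1}\big).
$$

So one application of (4) to $G_{J+1}$ yields a function that is at least $G_J$. Monotonicity of the remaining steps finishes the proof.

(4) For $j=J$, the minimizer in (3) is a proximal map, which is 1-Lipschitz in $\zeta$. For the inductive step, let $h$ be bounded and $L$-Lipschitz. Differentiating (5), the derivative of $\zeta\mapsto\mathbb E[h(\zeta_j)\mid\zeta_{j-1}=\zeta]$ along a unit vector $e$ equals

$$
\mathrm{Cov}\big(h(\zeta_j),e^\top\zeta_j\big)/s_j^2 .
$$

By Cauchy–Schwarz and (10), its absolute value is at most $L$.

Finally, the martingale $\mathbb E[\psi(y)\mid\zeta_j]$, $j=0,\dots,J$, has increments of variance at most $L^2s_j^2$ by (10). Also $\sum_{j\ge1}s_j^2=1/(15N)$. ∎

Part 4 gives the variance bound of Lemma 2. The next lemma controls one level of (4).

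**Lemma 5.** *Let a distribution satisfy (10), let $h$ be bounded and Lipschitz, and let $\delta\le1/4$. If $\sup|h|\le\delta$ or $s\,\mathrm{Lip}(h)\le\delta$, then*

$$
-\log\mathbb Ee^{-h}\ge\mathbb Eh-2\delta\,\mathbb E|h| .
$$

*Proof.* In the first case, use $-\log x\ge1-x$ and $e^{-h}\le1-h+h^2\le1-h+\delta|h|$.

In the second case, let $\mu$ be a median of $h$, and let $\chi$ be either $[h-\mu]_+$ or $[\mu-h]_+$. The function $\chi$ vanishes with probability at least $1/2$. So for $q\ge3$, Cauchy–Schwarz gives $(\mathbb E\chi^{q/2})^2\le\frac12\mathbb E\chi^q$. Then (10) yields

$$
\mathbb E\chi^q\le2\,\mathrm{Var}(\chi^{q/2})\le\frac{q^2\delta^2}2\,\mathbb E\chi^{q-2}.
$$

The case $q=3$ also gives

$$
\mathbb E\chi^2\le(\mathbb E\chi\,\mathbb E\chi^3)^{1/2}\le\frac3{\sqrt2}\,\delta\,\mathbb E\chi .
$$

Since $q^2/2\le q(q-1)$, induction shows that $\mathbb E\chi^q\le q!\,(4\delta/3)^{q-1}\mathbb E\chi$ for all integers $q\ge1$. Adding the two choices of $\chi$ and summing the geometric series,

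$$
\sum_{q\ge2}\frac{\mathbb E|h-\mu|^q}{q!}\le2\delta\,\mathbb E|h-\mu| .
$$

Consequently,

$$
-\log\mathbb Ee^{-h}\ge\mu+1-\mathbb Ee^{-(h-\mu)}\ge\mathbb Eh-2\delta\,\mathbb E|h-\mu| .
$$

A median minimizes the mean absolute deviation, so $\mathbb E|h-\mu|\le\mathbb E|h|$. ∎

**Lemma 6.** *Let $F$ be convex and $\nu=\nu_J(F)$. Let $\psi$ be $L$-Lipschitz on $\mathcal X$ with $|\psi|\le A$. Suppose that*

$$
\min\big\{8L/\sqrt N,\ 32(AL/\sqrt N)^{1/2}\big\}\le\kappa\le1 .
$$

*Then*

$$
\Phi_J(F+\psi)-\Phi_J(F)\ge\mathbb E_\nu\big[\psi-\kappa|\psi|\big]-\rho_JL^2/2 .
$$

*Proof.* Put

$$
\delta_j=\frac{\min\{Ls_j,A\}}{\theta_j}=\min\Big\{\frac{2^{-j}L}{\sqrt N},\ 2^jA\Big\}.
$$

Summing the first entries gives $\sum_{j\ge1}\delta_j\le L/\sqrt N$. Splitting the sum where the two entries cross gives $\sum_{j\ge1}\delta_j\le4(AL/\sqrt N)^{1/2}$. Hence $8\sum_{j\ge1}\delta_j\le\kappa\le1$.

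Define

$$
\lambda_j=8\sum_{i=j+1}^J\delta_i,\qquad h_j(\zeta)=\mathbb E\big[\psi(y)-\lambda_j|\psi(y)|\ \big|\ \zeta_j=\zeta\big].
$$

Let $H_j'$ be the functions (3)–(4) for $F+\psi$. We show by downward induction that

$$
H_j'-H_j\ge h_j-\rho_JL^2/2. \tag{11}
$$

For $j=J$, let $y$ be the minimizer in (3) for $F$. Strong convexity gives

$$
H_J'(\zeta)-H_J(\zeta)\ge\min_{y'\in\mathcal X}\Big\{\psi(y')+\frac{\|y'-y\|^2}{2\rho_J}\Big\}\ge\psi(y)-\frac{\rho_JL^2}2 .
$$

Now assume (11) at level $j\ge1$. By (4) and (5),

$$
(H_{j-1}'-H_{j-1})(\zeta)=-\theta_j\log\mathbb E\big[e^{-(H_j'-H_j)(\zeta_j)/\theta_j}\ \big|\ \zeta_{j-1}=\zeta\big].
$$

Since $\lambda_j\le1$, Lemma 4(4) shows that $h_j$ is $2L$-Lipschitz. Also $|h_j(\zeta_j)|\le2\,\mathbb E[|\psi(y)|\mid\zeta_j]\le2A$. So Lemma 5 applies to $h_j/\theta_j$ with $\delta=2\delta_j\le1/4$. It gives

$$
(H_{j-1}'-H_{j-1})(\zeta)+\frac{\rho_JL^2}2\ge\mathbb E\big[h_j(\zeta_j)-4\delta_j|h_j(\zeta_j)|\ \big|\ \zeta_{j-1}=\zeta\big]\ge h_{j-1}(\zeta).
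$$

This completes the induction. Evaluating (11) at $j=0$ and $\zeta=0$, with $\lambda_0\le\kappa$, proves the lemma. ∎

We can now finish the proof of Lemma 2. Put

$$
\Delta_t=\Phi_{J_t}(\phi_{1:t})-\Phi_{J_t}(\phi_{1:t-1}).
$$

By Lemma 4(1),

$$
\Phi_{J_t}(\phi_{1:t})\ge b_t+\frac1r\sum_{i=1}^r\Phi_{J_t}(\phi_{1:t-1}+\psi_{t,i}).
$$

Lemma 6 and the choice of $J_t$ then give

$$
\Delta_t\ge b_t+\frac1r\sum_{i=1}^r\mathbb E_{\nu_t}\big[\psi_{t,i}-\kappa_i|\psi_{t,i}|\big]-\frac1{14Nt^2}.
$$

The depths $J_t$ are non-decreasing, so parts 1–3 of Lemma 4 yield

$$
\sum_{t=1}^T\Delta_t\le\Phi_{J_T}(\phi_{1:T})-\Phi_{J_1}(0)\le\phi_{1:T}(x)+4.6N .
$$

Since $\sum_t1/(14Nt^2)<0.12$, Lemma 2 follows. ∎

### C. Proof of Lemma 3

Let $v$ be non-negative and convex. Since $\hat y\in\{y,y'\}$, we have $\mathbb Ev(\hat y)\le2\mathbb Ev(y)$. Jensen's inequality gives

$$
v(x)\le\tfrac23v(p)+\tfrac23\mathbb Ev(y)\le\tfrac43\mathbb Ev(y). \tag{12}
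$$

This is the second claim.

For the first, write $f=\ell+\varrho$ with $\ell(y)=f(p)+c^\top(y-p)$. The remainder $\varrho$ is convex and non-negative, and it vanishes at $p$. Put $\bar\varrho=\mathbb E\varrho(y)$. Then $\mathbb Ef(y)=f(p)+\bar\varrho$, and the first inequality of (12) gives $\varrho(x)\le\frac23\bar\varrho$.

By the choice of $\hat y$,

$$
\ell(\hat y)\le\min\{\ell(y),\ell(y')\}+|(c-\tilde c)^\top(y-y')| .
$$

Since $\mathbb E\min\{\ell(y),\ell(y')\}=f(p)-\frac12\mathbb E|\ell(y)-\ell(y')|$, it follows that

$$
\ell(x)\le f(p)-\tfrac16\mathbb E|\ell(y)-\ell(y')|+\tfrac13\mathbb E|(c-\tilde c)^\top(y-y')| .
$$

Finally,

$$
\mathbb E|f(y)-\mathbb Ef(y)|\le\mathbb E|f(y)-f(y')|\le\mathbb E|\ell(y)-\ell(y')|+2\bar\varrho .
$$

Substituting this in the bound on $\ell(x)$ and adding $\varrho(x)\le\frac23\bar\varrho$ gives

$$
f(x)\le f(p)+\bar\varrho-\tfrac16\mathbb E|f(y)-\mathbb Ef(y)|+\tfrac13\mathbb E|(c-\tilde c)^\top(y-y')|,
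$$

which is the first claim. ∎
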